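# Multi-task Causal Learning without Integrating Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAG-GP model of Aglietti, Damoulas, Álvarez and González shares information between the intervention functions of a causal graph through integrating measures estimated from observational data. We ask how much sharing remains when some or all of these measures are unknown and experiments record only the outcome. We answer this for continuous treatments on every acyclic graph with hidden confounders. A list of experiments determines a target function exactly when an explicit auxiliary graph has an odd closed walk through a distinguished vertex. The target is then the value of a zero-sum game whose payoff is an alternating sum of the measured functions. For outcomes in $[-1,1]$ and inputs accurate to $\varepsilon$, the best possible worst-case error is exactly $\min(1,\ell\varepsilon)$, where $\ell$ is the length of the shortest such walk. We also find the unique minimal list of experiments that determines all intervention functions, show that no affine estimator achieves this transfer, and prove that deciding it is PSPACE-complete.

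## 1 Introduction

Many experiments in agriculture, biology and engineering set several variables and record one number. The investigator may know which variables influence which, yet never have measured how the intermediate ones behave when left alone. Since every choice of variables to set requires another experiment, it matters which experiments can be skipped.

Suppose that a fertiliser $X$ affects the yield $Y$ through two soil properties, $X\to Z_1\to Y$ and $X\to Z_2\to Y$, with no confounding. Write $t_S$ for the mean yield as a function of the values imposed on a set $S$. Aglietti et al. [1] obtain $t_X$ by integrating the base function $t_{Z_1,Z_2}$ against the law of $(Z_1,Z_2)$ under $\mathrm{do}(X=x)$. If the soil has never been measured, that law is unavailable. Nevertheless,

$$
t_X(x)=\sup_{q_1}\inf_{q_2}\left\{\int t_{X,Z_1}(x,\cdot)\,dq_1-\iint t_{Z_1,Z_2}\,dq_1\,dq_2+\int t_{X,Z_2}(x,\cdot)\,dq_2\right\},\tag{1}
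$$

where $q_i$ ranges over distributions for $Z_i$. Indeed, if either player chooses the true distribution, two terms cancel and the third equals $t_X(x)$. This paper shows that games of this kind account for all transfer between intervention functions.

### 1.1 Motivation and Contributions

The multi-task model of [1] needs its integrating measures even when its prior uses no observational data. We separate the transfer supplied by those measures from the transfer supplied by the graph.

- We give a necessary and sufficient condition for one intervention function to be determined by others, together with a formula for it. No rank, overlap or smoothness assumption is needed.
- We compute the optimal worst-case error exactly. The formula attains it whenever any estimator improves on guessing zero.
- We identify the unique minimal design that determines all intervention functions.
- We show that transfer without integrating measures is necessarily nonlinear, can require exponentially many samples, and is PSPACE-complete to decide.

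### 1.2 Related work

Later causal Gaussian process (GP) models represent uncertainty about the integrating measures [4] or couple tasks through shared parameters [5]. Both learn the coupling from observations of the other variables.

Identification from experiments has a complete solution when every variable is recorded [13, 8], and the factor-graph method of [3] also uses joint distributions. For studies that record only some variables, Lee and Bareinboim [11] give a sufficient criterion. Kivva et al. [9] show that *do*-calculus is incomplete for their more general universal identification problem.

The closest result is the intermediary criterion of Lee and Bareinboim [12], which rests on the pseudoinverse identity $PQR=(PQ)Q^{+}(QR)$. For finite domains it already shows that the three functions in (1) determine $t_X$. Our criterion is also necessary, and it covers cases that repeated use of this three-experiment rule misses (§5). It replaces the discontinuous pseudoinverse by an optimally stable operator.

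Setting variables and reading one output is the value injection model of Angluin et al. [2]. They show that experiments leaving a single path free suffice for Boolean probabilistic circuits and fail for larger alphabets. Corollary 3.1 says which experiments must replace them when the graph is known and the domains are large.

Two ideas in our proofs have precedents. The cancellation in (1) is a form of double robustness, and minimax games are used in [6] to estimate effects through non-unique bridge functions. Our counterexamples hide information in parities of random signs, as in the completeness proof of Shpitser and Pearl [14].

## 2 Background and Problem setup

Let $\mathcal G$ be an acyclic graph with directed and bidirected edges on $V\cup\{Y\}$, where $Y$ has no children. In a structural causal model (SCM) on $\mathcal G$, each variable is a measurable function of its parents and of some mutually independent exogenous variables. Two variables may share an exogenous variable only if a bidirected edge joins them. Each $v\in V$ takes values in a compact interval of positive length and can be set to any point of it. We assume $|Y|\le1$.

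For $S\subseteq V$, possibly empty, let $t_S(x)=\mathbb E[Y\mid \mathrm{do}(S=x)]$. Different sets can give the same function, so we index functions by the variables that remain relevant. A set $A\ni Y$ is *active* if each of its vertices has a directed path to $Y$ inside $A$. Let $\partial A$ be the set of parents of $A$ that lie outside $A$, and put

$$\tau_A(x)=\mathbb E[Y\mid \mathrm{do}(\partial A=x)].$$

Then $t_S=\tau_A$, where $A$ consists of $Y$ and the vertices with a directed path to $Y$ that avoids $S$.

A *mechanism* for $D\subseteq V$ consists of structural equations for the variables of $D$, in terms of their parents and a noise vector, together with the law of that vector.

### 2.1 Problem setup

Fix a target active set $A_*$ and write $\tau_*=\tau_{A_*}$. A *design* $\mathcal E$ is a family of active sets. For each $A\in\mathcal E$, the learner receives a bounded measurable function $\hat\tau_A$ with

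$$\|\hat\tau_A-\tau_A\|_\infty\le\varepsilon_A .$$

The learner also receives the true mechanism of a set $K\subseteq V$ that has no bidirected edge to $V\setminus K$. The main case is $K=\emptyset$. At the other extreme, $K=V$ supplies all the integrating measures. Joint observations of $Y$ with other variables are not available.

Let $\mathrm{err}(\varepsilon)$ be the infimum over estimators of the worst-case sup-norm error for $\tau_*$, the worst case being over all SCMs on $\mathcal G$ and all admissible inputs. The design *determines* $\tau_*$ if any two SCMs that agree on the mechanism of $K$ and on $(\tau_A)_{A\in\mathcal E}$ also agree on $\tau_*$.

## 3 Multi-task learning with unknown mechanisms

Our question is this: *which intervention functions can be recovered from the others, and how accurately?* We first characterize recovery (§3.1) and then examine its statistical and computational cost (§3.2). The appendix contains the proofs.

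### 3.1 Characterization of transfer in a DAG

**Definition 3.1.** An active set $A\subseteq A_*$ is *usable* if there is no edge $a\to b$ or $a\leftrightarrow b$ with $a\in A$ and $b\in A_*\setminus A$. For such a set, put $U_A=A_*\setminus(A\cup K)$.

The *split graph* $\Gamma$ has as vertices the subsets of $W=A_*\setminus(K\cup\{Y\})$. For each usable $A\in\mathcal E$ and each $D\subseteq U_A$, it has an edge between $D$ and $U_A\setminus D$, with label $A$ and weight $\varepsilon_A$. If $U_A=\emptyset$, this edge is a loop. An *odd walk* is a walk of odd length from $\emptyset$ to $\emptyset$, with repetitions allowed.

Every odd walk defines a game. Let the walk be $\emptyset=D_0,D_1,\dots,D_\ell=\emptyset$, with labels $A_1,\dots,A_\ell$, so that $U_{A_j}=D_{j-1}\sqcup D_j$. Choose a mechanism $q_j$ for each $D_j$, and fix $\partial A_*=x$.

For each $j$, generate the variables of $A_*\setminus A_j$ in topological order. Use $q_{j-1}$ on $D_{j-1}$, use $q_j$ on $D_j$, and use the known mechanism on the remaining variables, which lie in $K$. The three noises are independent. By usability, none of these variables has a parent in $A_j$. Let $\hat B_j(q_{j-1},q_j)$ be the expectation of $\hat\tau_{A_j}$, evaluated at $x$ and the generated values. Define

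$$
\mathcal L(\hat\tau)(x)=\sup_{(q_j)_{j\text{ odd}}}\ \inf_{(q_j)_{j\text{ even}}}\ \sum_{j=1}^{\ell}(-1)^{j-1}\hat B_j(q_{j-1},q_j).\tag{2}
$$

**Theorem 3.1. Game operator.** *For every odd walk and every SCM on $\mathcal G$, we have $\mathcal L(\tau)=\tau_*$ and*

$$\|\mathcal L(\hat\tau)-\tau_*\|_\infty\le\sum_{j=1}^{\ell}\varepsilon_{A_j}.$$

A walk of length one leaves the players no choices, and (2) is then an integral against a known measure. When $K=V$, $Y$ is unconfounded and $A_1=\{Y\}$, it is the causal operator of [1].

**Theorem 3.2. Completeness and optimality.** *Let $\lambda$ be the least total weight of an odd walk, with $\lambda=\infty$ if there is none. Then*

$$\mathrm{err}(\varepsilon)=\min(1,\lambda).$$

*The design determines $\tau_*$ if and only if an odd walk exists. Both statements remain true within the SCMs that have a binary outcome, smooth intervention functions and smooth, strictly positive densities.*

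Theorem 3.1 also applies to indicators of events for $Y$. The same criterion therefore decides whether the outcome *distributions* of the experiments determine the outcome distribution of the target.

We next ask for all intervention functions at once. Within an active set $A$, say that $u$ *reaches* $v$ if one can walk from $u$ to $v$ inside $A$, following directed edges forwards and bidirected edges either way. Call $A$ *essential* if some vertex of $A\setminus K$ reaches every vertex of $A$.

**Corollary 3.1. The minimal design.** *A design determines every intervention function if and only if it contains every essential set. If an essential set is omitted, the optimal error for its function is $1$, even when all the other functions are known exactly.*

### 3.2 Estimation and computation

Theorem 3.1 turns single-task estimates into a multi-task estimate. One may fit a separate GP to each experiment and apply $\mathcal L$ to the posterior means. Whenever bands of half-widths $\varepsilon_A$ cover the measured functions, a band of half-width $\lambda$ covers the target, provided a lightest walk is used.

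A joint GP with a fixed kernel and a Gaussian likelihood cannot replace this step, because its posterior mean is affine in the data.

**Corollary 3.2. Necessity of nonlinearity.** *Suppose $K=\emptyset$ and $A_*\notin\mathcal E$. Every estimator that is affine in its inputs has worst-case error at least $1$, even with exact inputs.*

The length of the walk also limits estimation from random samples.

**Corollary 3.3. Sample size.** *Let $\ell$ be the length of the shortest odd walk. Suppose that a learner draws $N$ outcomes from experiments in $\mathcal E$, choosing experiments and levels adaptively. For some SCM on $\mathcal G$, its expected error is at least*

$$\tfrac14\min\left(1,\frac{\ell}{2\sqrt N}\right).$$

The split graph can be exponentially large. Unless P = PSPACE, no equivalent criterion can be checked in polynomial time.

**Theorem 3.3. Complexity of transfer.** *Given $\mathcal G$, $K$, $A_*$ and the list $\mathcal E$, deciding whether $\mathcal E$ determines $\tau_*$ is PSPACE-complete. This holds even if $K=\emptyset$, the only edges are $v\to Y$ for $v\in V$, and the design includes the base function $t_V$.*

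## 4 A bird's-eye view

The table compares the two extreme cases, with a common input error $\varepsilon$.

| | Measures known ($K=V$) | Measures unknown ($K=\emptyset$) |
|---|---|---|
| Transfer requires | one usable experiment | an odd walk |
| Formula | an integral | the value of a game |
| Optimal error when transfer is possible | $\min(1,\varepsilon)$ | $\min(1,\ell\varepsilon)$ |
| $A$ is indispensable when | $Y$ reaches all of $A$ | some vertex reaches all of $A$ |

For $K=V$, the boundaries $\partial A$ of the essential sets are the possibly-optimal minimal intervention sets in the graphical characterization of [10]. Corollary 3.1 describes how that list grows as knowledge of the mechanisms is withdrawn.

## 5 Examples

Throughout this section $K=\emptyset$. Since $\mathbf 1_{U_{A_j}}=\mathbf 1_{D_{j-1}}+\mathbf 1_{D_j}$, telescoping shows that every odd walk satisfies

$$\sum_{j=1}^\ell(-1)^{j-1}\mathbf 1_{A_j}=1\quad\text{on }A_*.\tag{3}$$

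### 5.1 Parity

Let $Y$ have four unconfounded parents $1,2,3,4$, with no other edges. The functions $t_1,t_{12},t_{23},t_{34},t_4$ give the odd walk $\emptyset,\{1\},\{2\},\{3\},\{4\},\emptyset$. Writing integrals as evaluations,

$$\mathbb E[Y]=\sup_{q_1,q_3}\inf_{q_2,q_4}\big\{t_1(q_1)-t_{12}(q_1,q_2)+t_{23}(q_2,q_3)-t_{34}(q_3,q_4)+t_4(q_4)\big\}.$$

None of these intervention sets is the union of two others, so the three-experiment rule derives no new function from them.

In contrast, $t_1,t_{12},t_{23},t_3$ do not determine $\mathbb E[Y]$. For that design, the component of $\emptyset$ is a four-cycle with two leaves.

### 5.2 Combinations of treatments

Consider $m$ unconfounded pathways $X_i\to Z_i\to Y$. There are $3^m$ active sets, of which only $2m+1$ are essential: $\{Y\}$, the sets $\{Z_i,Y\}$ and the sets $\{X_i,Z_i,Y\}$. None of these experiments sets two of the $X_i$, yet they determine $t_{X_1,\dots,X_m}$.

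For this target, the labels $\{Z_1,Y\},\{Y\},\{Z_2,Y\},\dots,\{Y\},\{Z_m,Y\}$ give an odd walk. It is shortest, because (3) forces a signed count of $1$ for each $\{Z_i,Y\}$ and of $1-m$ for $\{Y\}$. The optimal error is therefore $\min(1,(2m-1)\varepsilon)$.

### 5.3 Exponential amplification

Take $m$ layers of three unconfounded variables, and let layer $0$ be $\{Y\}$. Each variable in layer $i$ is a parent of every variable in layer $i-1$. Use the minimal design, with target $\mathbb E[Y]$.

A usable essential set consists of a vertex $v$ and all its descendants. Let $a_v$ be its signed count in an odd walk. By (3), $a_v$ and the counts in all higher layers sum to $1$, so $a_v=(-2)^{m-i}$ in layer $i$. Hence

$$\ell\ge\sum_v|a_v|=2^{m+2}-3.$$

The target is determined, but by Corollary 3.3 an expected error of at most $1/8$ requires $\Omega(4^m)$ samples.

### 5.4 The DAG-GP benchmarks

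In the three benchmarks of [1], every active set arising from the permitted interventions is essential. DAG1 is a chain. In DAG2, the non-manipulable variable $C$ lies in every such set other than $\{Y\}$ and reaches all of it. In DAG3, age is never set and is a parent of every other variable.

Thus none of their distinct intervention functions is determined by the rest. On these graphs, transfer depends on the integrating measures or on further modelling assumptions.

## 6 Conclusions

Transfer between intervention functions can survive the loss of the integrating measures. When it does, a game takes the place of the integral, and the lightest odd walk gives the exact worst-case error.

Our necessity results concern identification over all SCMs and use the size of the treatment domains. We do not characterize generic identification or transfer between treatments with few levels.

## 7 Broader Impact

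The results identify experiments that can be omitted and bound the accuracy lost by omitting them. They rely on a correct graph. An overlooked confounder can make an omitted experiment essential, so doubtful confounders should be included when the design is chosen.

## Appendix: Proofs of theorems and corollaries

### A.1 Proof of Theorem 3.1

Fix $x$. Write $B_j$ for $\hat B_j$ computed from the true functions, and $p_j$ for the true mechanism of $D_j$. Let $m_j(q)$ be the mean of $Y$ under $\mathrm{do}(\partial A_*=x)$ when the mechanism of $D_j$ is replaced by $q$, run with fresh noise. Since $D_0=D_\ell=\emptyset$, we have $m_0=m_\ell=\tau_*(x)$. We claim that

$$B_j(p_{j-1},q_j)=m_j(q_j),\qquad B_j(q_{j-1},p_j)=m_{j-1}(q_{j-1}).\tag{4}$$

Consider the model defining $m_j(q_j)$. No bidirected edge joins any two of the sets $A_j$, $D_{j-1}$ and $K\cap(A_*\setminus A_j)$, by usability and the assumption on $K$. Their noises and the fresh noise of $q_j$ are therefore independent. No variable of $A_*\setminus A_j$ has a parent in $A_j$.

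Consequently, the variables of $A_*\setminus A_j$ have the law used in $B_j(p_{j-1},q_j)$ and are independent of the noise entering $A_j$. Given their values, the mean of $Y$ is $\tau_{A_j}$. This proves the first identity in (4), and the second is symmetric.

If $q_j=p_j$ for all odd $j$, then by (4) the payoff in (2) is

$$m_0-m_2(q_2)+m_2(q_2)-\dots-m_{\ell-1}(q_{\ell-1})+m_{\ell-1}(q_{\ell-1})=\tau_*(x).$$

If $q_j=p_j$ for all even $j$, it is

$$m_1(q_1)-m_1(q_1)+\dots+m_{\ell-2}(q_{\ell-2})-m_{\ell-2}(q_{\ell-2})+m_\ell=\tau_*(x).$$

Each player can thus force the payoff $\tau_*(x)$, so $\mathcal L(\tau)=\tau_*$. Replacing $\tau$ by $\hat\tau$ changes every payoff, and hence the sup-inf, by at most $\sum_j\varepsilon_{A_j}$. ∎

### A.2 Proof of Theorem 3.2

Put $\rho=\min(1,\lambda)$. Theorem 3.1 and the zero estimator give $\mathrm{err}(\varepsilon)\le\rho$. For the converse we construct SCMs $M_0,M_1$, with the same mechanism on $K$, such that

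$$\|\tau^0_A-\tau^1_A\|_\infty\le2\varepsilon_A\quad(A\in\mathcal E),\qquad|\tau_*^0-\tau_*^1|\equiv2\rho.\tag{5}$$

The inputs $(\tau_A^0+\tau_A^1)/2$ are then admissible for both models, so every estimator errs by at least $\rho$ on one of them. If there is no odd walk, taking all $\varepsilon_A=0$ in (5) shows that $\tau_*$ is not determined.

**Step 1: two functions on the split graph.** For $\theta\in\{0,1\}$, let $d_\theta(D)$ be the least weight of a walk from $\emptyset$ to $D$ whose length has parity $\theta$, or $\infty$ if there is none. Put $h_\theta=2\min(1,d_\theta)-1$. Extending a walk by one edge, in either direction, gives

$$|h_0(D)-h_1(U_A\setminus D)|\le2\varepsilon_A\tag{6}$$

for every usable $A\in\mathcal E$ and $D\subseteq U_A$. Also, $h_1(\emptyset)-h_0(\emptyset)=2\rho$.

**Step 2: the models.** For each $v\in A_*\setminus\{Y\}$ choose a child $\nu(v)\in A_*$. Iterating $\nu$ gives a directed path from $v$ to $Y$, called the *route* of $v$. A route includes both of its ends.

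Let $F$ consist of the directed edges with head in $A_*$ and the bidirected edges with both ends in $A_*$. Give each edge of $F$ an independent uniform sign. On a bidirected edge, the sign is an exogenous variable seen by both ends. On a directed edge it is private noise of the tail, which writes it into its value for the head to read.

Precisely, the value of $v\in V$ encodes a finite *record* with these fields:

- one sign for each outgoing directed edge in $F$;
- if $v\in A_*$, a sign $s_v$;
- if $v\in A_*$, one bit for each vertex of $W$ whose route contains $v$.

To encode records, cut the interval of $v$ into equal cells, one per record, and let $v$ output the midpoint of the appropriate cell. Every imposed value then also decodes to a record.

In $M_\theta$, each $v\in A_*$, including $Y$, computes

$$s_v=\prod_{e\in F,\ e\ni v}(\text{the sign of }e\text{ as seen by }v)\ \prod_{u:\,\nu(u)=v}s_u,$$

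reading each $s_u$ from the record of $u$. It copies the bits from these same records, and if $v\in W$ it sets its own bit to $\theta$.

Thus $Y$ receives one bit for each vertex of $W$. Let $\Delta\subseteq W$ be the set of vertices whose bit differs from $\theta$. The outcome is a sign with conditional mean $s_Yh_\theta(\Delta)$. The mechanism of $K$ does not depend on $\theta$.

**Step 3: their intervention functions.**

**Lemma A.1.** *If an active set $A$ is not usable, then $\tau_A^0=\tau_A^1=0$. If it is usable, then for each $x$ there are a sign $\sigma$ and a set $D\subseteq U_A$ such that*

$$\tau_A^0(x)=\sigma h_0(D),\qquad\tau_A^1(x)=\sigma h_1(U_A\setminus D).$$

*Proof.* Set every variable outside $A$, using $x$ on $\partial A$. Let $R$ be the set of vertices of $A_*$ whose route lies inside $A$. Then $Y\in R\subseteq A\cap A_*$.

The bit of a vertex in $W\cap R$ arrives at $Y$ as $\theta$. Any other bit comes from the record of the last set variable on its route. Hence $\Delta$ is deterministic.

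If $\nu(u)\in R$ and $u\notin R$, then $u$ is set. Expanding the recursion therefore writes $s_Y$ as a constant sign times the product of all edge signs seen by vertices of $R$. Edges with both ends in $R$ cancel. An edge of $F$ with exactly one end in $R$ contributes an independent uniform sign, unless it is directed into $R$ from a set variable. So the mean of $Y$ vanishes unless both of the following hold:

(a) no directed edge goes from $A\setminus R$ to $R$;

(b) there is no edge $v\to w$ or $v\leftrightarrow w$ with $v\in R$ and $w\in A_*\setminus R$.

Every vertex of $A$ has a directed path to $Y$ inside $A$, so (a) forces $R=A$. Then (b) says that $A$ is usable. This proves the first assertion.

If $A$ is usable, no route starting in $A$ leaves it. Hence $R=A$, both conditions hold, and $s_Y$ is a constant $\sigma$ independent of $\theta$. The bits of $W\cap A$ equal $\theta$. The bits of $W\setminus A=U_A$ are fixed by the intervention and are the same in both models. Let $D$ be the set of vertices of $U_A$ whose bit is $1$. Then $\Delta=D$ in $M_0$ and $\Delta=U_A\setminus D$ in $M_1$. ∎

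The lemma and (6) give the first part of (5). Applying the lemma to $A_*$, for which $U_{A_*}=\emptyset$, gives the second.

**Step 4: smoothness and positivity.** Each field of a record has exactly one reader. Fix $\delta\in(0,1)$ and a smooth function $b$ of the relative position within a cell. It takes values in $[0,1]$, equals $1$ on the middle third and vanishes near the ends. Modify both models as follows.

- Independently for each parent, a variable reads its fields correctly with probability $b$, and otherwise draws them uniformly.
- Independently, each $v\in V$ *fails* with probability $\delta$ and outputs a uniform point of its interval. Otherwise it draws from a smooth density supported in the middle third of the intended cell.
- The conditional mean of $Y$ is multiplied by $1-\delta$.

Given the shared signs, all conditional densities are now smooth and strictly positive. A failed variable delivers independent uniform fields, because its cell is uniform and independent of its relative position. A set variable delivers random fields whose law does not depend on $\theta$.

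Condition on the fields delivered by set variables and on the set $Z\subseteq A$ of failed variables. If $Z=\emptyset$, Lemma A.1 applies. If $Z\ne\emptyset$, define $R$ using routes inside $A\setminus Z$. Then $R\ne A$, so some directed edge enters $R$ from $A\setminus R$. The sign read on this edge is uniform and independent of $\Delta$ and of the other factors of $s_Y$. The conditional mean of $Y$ is therefore zero.

Hence the new $\tau_A^\theta(x)$ is $(1-\delta)^{|A|}$ times an average of old values. The weights are smooth in $x$ and independent of $\theta$, so the first part of (5) persists. When every coordinate of $x$ lies in a middle third, the weights form a point mass, and the target gap is $2\rho(1-\delta)^{|A_*|}$. Letting $\delta\to0$ completes the proof. ∎

### A.3 Proof of Corollary 3.1

Let $A_*\notin\mathcal E$ be essential, and let $r\in A_*\setminus K$ reach all of it. A usable set containing $r$ contains everything that $r$ reaches, so it equals $A_*$. Hence $r\in U_A$ for every usable $A\in\mathcal E$. Each edge of $\Gamma$ then has $r$ in exactly one of its ends, so $\Gamma$ is bipartite. Theorem 3.2 gives error $1$.

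Now let $A_*$ be inessential. Partition it into classes of mutually reachable vertices, and call a class *initial* if no outside vertex reaches it. Every vertex is reached from some initial class. Since all vertices reach $Y$, an initial class containing $Y$ would equal $A_*$ and make it essential. So no initial class contains $Y$, and deleting any union of initial classes leaves a usable active set.

If there is only one initial class $P$, each of its vertices reaches all of $A_*$, and so $P\subseteq K$. Then $A_*\setminus P$ gives a loop at $\emptyset$.

If there are distinct initial classes $P$ and $Q$, the sets $A_*\setminus P$, $A_*\setminus(P\cup Q)$ and $A_*\setminus Q$ give the odd walk $\emptyset,\ P\setminus K,\ Q\setminus K,\ \emptyset$.

In both cases, functions of strictly smaller active sets determine $\tau_*$. Induction on $|A_*|$ finishes the proof. ∎

### A.4 Proof of Corollary 3.2

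Add every possible bidirected edge to $\mathcal G$. The active sets are unchanged, and only $A_*$ is usable. Steps 1–3 of A.2 give two models on the enlarged graph with identical exact inputs and with targets differing by $2$. At a fixed $x$, any estimator errs by at least $1$ on one of them.

Conditioning on the finitely many shared signs writes that model as a finite mixture of unconfounded SCMs on $\mathcal G$. Its intervention functions are the corresponding averages. The signed error of an affine estimator is then also the corresponding average. Its absolute value is therefore at least $1$ on some component. ∎

### A.5 Proof of Corollary 3.3

Use Steps 1–3 of A.2 with all weights equal to $\eta=1/(2\sqrt N)$, and halve the conditional mean of $Y$. In every available experiment, the two outcome means $\mu_0,\mu_1$ lie in $[-\frac12,\frac12]$ and differ by at most $\eta$. The targets differ by $g=\min(1,\ell\eta)$.

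The Kullback–Leibler divergence of one draw is at most its $\chi^2$ divergence, which is

$$\frac{(\mu_0-\mu_1)^2}{1-\mu_1^2}\le\frac{4\eta^2}{3}.$$

By the chain rule, the divergence between the two adaptive transcripts is at most $1/3$. Pinsker's inequality bounds their total variation distance by $1/2$. The two expected errors sum to at least $g(1-\mathrm{TV})\ge g/2$, so one of them is at least $g/4$. ∎

### A.6 Proof of Theorem 3.3

An odd walk can be guessed while storing only the current subset and a parity bit. Savitch's theorem gives membership in PSPACE.

For hardness we use *token jumping*, which is PSPACE-complete [7]. Its input is a graph $H$ with independent sets $I,J$ of equal size $k\ge1$. It asks whether $I$ can be changed into $J$ by replacing one vertex at a time, passing only through independent sets of size $k$.

Let $J'$ be $J$ with one vertex removed. Let $\Omega$ consist of the vertices of $H$, the edges of $H$ and two new elements $a,b$. Take $V=\Omega$, with only the edges $v\to Y$, and let $K=\emptyset$ and $A_*=V\cup\{Y\}$. Every active set $A$ is usable, and $U_A$ is its intervention set. So the neighbours of $D$ in $\Gamma$ are the sets $S\setminus D$, for available intervention sets $S\supseteq D$.

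For a set $L$ of vertices of $H$, let $E_L$ consist of $L$ and the edges meeting $L$. For independent $L$, define

$$P_L=E_L\cup\{a\}\quad(|L|=k-1),\qquad Q_L=\Omega\setminus(E_L\cup\{a\})\quad(|L|=k).$$

The available intervention sets are $P_{J'}$, $Q_I$, and $S_v=\Omega\setminus E_{\{v\}}$ for each vertex $v$ of $H$. These sets are the neighbours of $\emptyset$. The remaining adjacencies are as follows.

- $S_v$ contains both $a$ and $b$ and lies in no other available set. It is a leaf.
- $P_L\subseteq S_v$ exactly when $L\cup\{v\}$ is an independent set of size $k$. The resulting neighbour is $Q_{L\cup\{v\}}$. Also $P_L\not\subseteq Q_I$, and $P_L\subseteq P_{J'}$ only if $L=J'$.
- $Q_L\subseteq S_v$ exactly when $v\in L$. The resulting neighbour is $P_{L\setminus\{v\}}$. Also $Q_L\not\subseteq P_{J'}$, and $Q_L\subseteq Q_I$ only if $L=I$.

The sets $P_L$ and $Q_L$ therefore form a copy of the bipartite inclusion graph on independent sets of sizes $k-1$ and $k$. The only edges leaving this copy join $\emptyset$ to $P_{J'}$ and to $Q_I$, which lie on opposite sides. Hence an odd walk exists exactly when $I$ and $J'$ are connected in the inclusion graph. Since $J'$ is adjacent to $J$, this happens exactly when the token jumping instance is positive.

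Finally, add one more parent $c$ of $Y$, include it in $A_*$, and add the single intervention set $\Omega\cup\{c\}$. The design now includes the base function. Each $D\subseteq\Omega$ gains the neighbour $(\Omega\cup\{c\})\setminus D$, which contains $c$ and is therefore a leaf. The existence of an odd walk is unchanged. ∎
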